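# Bandwidth–Error Tradeoff of Robust Over-the-Air Aggregation for One-shot Distributed PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot *distributed principal component analysis* (DPCA) estimates an $M$-dimensional subspace of $\mathbb R^N$ from local estimates held by $K$ devices. Chen, Larsson and Huang upload these estimates one at a time by analog MIMO, and suggest that their results carry over to a single over-the-air matrix symbol. This presumes that all devices express their subspaces in a common basis. We determine what is possible when each device knows only its subspace.

We take $N\ge4M$, let $K\to\infty$ at fixed total energy, and use a truncated mean square subspace error. Schemes may use shared randomness. They must tolerate vanishing perturbations of the data law that keep the mean local projector equal to a rank-$M$ matrix plus a multiple of the identity. Let $D<N(N+1)/2$ be the number of real channel dimensions and let $d=M(N-M)$. Over all encoders, linear or not, and all estimators, the least noise amplification is $(1+o(1))\,d/(D-d)$ when $D-d\gg M^2+N$. It is of order $d/(D-d+N)$ whenever $M\ge3$ and $D\ge MN$. Hence, for $M\ge3$ and small data noise, the best one-symbol error is of order $\min\{M,N/M\}$ times the common-basis error. The converse rests on a weighted leave-one-out inequality for arbitrary linear sketches. A random projection and a quaternion design give the matching upper bounds.

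## I. Introduction

In one-shot DPCA, edge devices compute *principal components* (PCs) of their own data and upload them once to a server, which estimates the global PCs [2]–[4]. Chen, Larsson and Huang [1] proposed to send each local $M\times N$ PC matrix as one uncoded MIMO symbol. They showed that the *mean square subspace distance* (MSSD) to the ground truth is of order $M(N-M)/K$ times the noise variance. Since the devices time-share the channel, the latency is $K$ symbols.

They also remark that transmit *channel state information* (CSI) would extend the design and its analysis to over-the-air aggregation. The latency would then fall to one symbol, or $MN$ real dimensions. This is only slightly more than the dimension $d=M(N-M)$ of the unknown.

The remark relies on the model $U_k=U+Z_k$ of [1], in which all local PC matrices perturb the same basis $U$. A local eigensolver, however, returns an arbitrary basis of its subspace. Under time sharing this is harmless, because the server can form each projector separately. A superposition of unaligned bases can cancel. Known remedies align the bases to a reference taken from the data [3], [4], or iterate with feedback [5]. Over the air, both need further rounds. We ask how far the latency of [1] can be reduced in one round, and at what cost in error.

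The closest upper bounds come from randomized linear algebra. A Gaussian sketch with $M+p$ columns approximates a matrix at rank $M$ within a factor $1+M/(p-1)$, for $p\ge2$ [6], [7]. Sketching lower bounds determine the required size up to unspecified constants [8], [9], and so do not resolve sizes close to $d$. The over-the-air bounds of [10] control the trace of the Fisher information, which does not detect its small eigenvalues. The Cramér–Rao bound of [11] does detect them, but for a given sensing operator. We know of no earlier result showing that the oversampling penalty is unavoidable, even among linear sketches.

Our contributions are as follows. They hold for $N\ge4M$ and $K\to\infty$ at fixed total energy, under the robust, truncated error metric of Section II.

- *Lower bound for arbitrary encoders:* Every scheme amplifies the channel noise, and part of the data noise, by at least $(1-o(1))\,d/(D-d)$ when $D-d\gg M^2+N$. An explicit bound holds in finite dimensions. The encoders may be nonlinear and may depend on the device and on $K$.
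- *Matching designs:* A random projection attains this constant. For $M\ge3$, a quaternion design has amplification $O(M)$ with a single matrix symbol. Together they are order-optimal for all $MN\le D<N(N+1)/2$.

Several ingredients have precedents. Leave-one-out formulas for inverse Gram matrices are standard [12], and Mourtada [13] proved a distribution-free inverse-moment bound for matrices with independent rows. A related extremal question for random subframes is studied in [14]. Our additional step is a weight, built from the mean residual projector, that handles every power allocation. The reduction to linear encoders is similar in spirit to [15], but its proof uses coupling and Le Cam's theory [16]. The use of quaternions is borrowed from orthogonal space-time designs [17].

Section II introduces the models and metrics. Section III presents the lower bound, and Sections IV and V present the two designs. Section VI concludes.

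## II. Models and Metrics

Let $\mathcal G$ be the set of rank-$M$ orthogonal projectors on $\mathbb R^N$, with uniform law $\mu_{\rm u}$. Let $\mathbb S$ be the space of traceless symmetric $N\times N$ matrices with the Frobenius inner product. Write $Y^\circ$ for the traceless part of $Y$, and put
$$d=M(N-M),\qquad S=\dim\mathbb S=\tfrac{N(N+1)}2-1,\qquad r_m=mN-\tfrac{m(m-1)}2 .$$
Here $r_m$ is the dimension of the manifold of symmetric matrices of rank $m$. **Throughout, $N\ge4M$ and $r_M+2\le D\le S$.** The symbols $\lesssim$ and $\asymp$ hide absolute constants.

For $P\in\mathcal G$ there is an orthogonal decomposition $\mathbb S=T_P\oplus F_P\oplus F'_P$, where

- $T_P$ is the tangent space of $\mathcal G$, spanned by $u\xi^\top+\xi u^\top$ with $Pu=u$ and $P\xi=0$;
- $F_P=\{(PYP)^\circ:Y=Y^\top\}$;
- $F'_P=\{Y\in\mathbb S:YP=0\}$.

The space $T_P$ has dimension $d$. The space $T_P\oplus F_P$ has dimension $r_M$, and is tangent to $\{L^\circ:\operatorname{rank}L=M\}$ wherever $L$ has the same range as $P$.

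### A. Distributed PCA without a Common Basis

Device $k$ holds the projector $Q_k\in\mathcal G$ onto its local PCs, and the $Q_k$ are i.i.d. A *nominal model* is a rotation-equivariant family of laws $\{\mu_P\}$ on $\mathcal G$. By symmetry,
$$\mathsf E_{\mu_P}Q=\lambda P+(1-\lambda)\tfrac MN I .$$
We assume that $\lambda>0$ and that $\mu_P\ge c_0\mu_{\rm u}$ for some $c_0>0$.

The main example is the model of [1] with the basis forgotten. There $Q$ projects onto the row space of $U+Z$, where $U^\top U=P$ and $Z$ has i.i.d. $\mathcal N(0,\sigma_{\rm d}^2)$ entries. Jensen's inequality, applied to the Gaussian likelihood ratio, gives $c_0=e^{-M/(2\sigma_{\rm d}^2)}$. The condition $\lambda>0$ is the unbiasedness property of [1, Corollary 2]. It is immediate for small noise, since $U(I-Q)=-Z(I-Q)$ gives $1-\lambda\le N^2\sigma_{\rm d}^2/(N-M)$.

Let $\Sigma$ be the covariance of $Q$ under $\mu_P$, viewed as an operator on $\mathbb S$. By Schur's lemma it preserves the above decomposition and acts as scalars $v_1$ on $T_P$ and $v_0$ on $F'_P$. Under $\mu_{\rm u}$ the covariance is $v_{\rm u}I$, with $v_{\rm u}=d/(NS)$. In particular $\Sigma\succeq c_0v_{\rm u}I$.

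We do not assume that the nominal model holds exactly.

**Definition 1 (Admissible laws).** Fix $\kappa_K\to0$ with $\sqrt K\kappa_K\to\infty$. A law $\mu$ on $\mathcal G$ is *admissible* if

1. $|d\mu/d\mu_{P_0}-1|\le\kappa_K$ for some $P_0\in\mathcal G$;
2. $\mathsf E_\mu Q=L+\beta I$ for a scalar $\beta$ and a matrix $L\succeq0$ of rank $M$.

The ground truth $P$ is the projector onto the range of $L$.

Thus only vanishing perturbations are allowed. Under each of them, projector averaging [1], [2] remains exactly unbiased in the sense of [1].

### B. Modelling Over-the-Air Aggregation

We grant perfect synchronization and channel inversion. The server then receives
$$y=\sum_{k=1}^Kf_k(Q_k)+w\in\mathbb R^D,\qquad w\sim\mathcal N(0,I_D),$$
and outputs $\hat P\in\mathcal G$. One real matrix symbol of [1] corresponds to $D=MN$.

The encoders $f_k$ and the estimator are arbitrary measurable maps. They may depend on $K$, on the nominal model, and on a shared random seed independent of the data. For every seed we require
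$$\sum_k\mathsf E_{\mu_{\rm u}}\|f_k(Q)\|^2\le D\gamma . \tag{1}$$
This bounds the total energy, averaged over a uniform ground truth. The *signal-to-noise ratio* (SNR) $\gamma$ is fixed, so that data noise and channel noise both contribute errors of order $1/K$, as in [1].

We sometimes impose the stronger covariance constraint
$$\sum_k\mathsf E_{\mu_{\rm u}}f_k(Q)f_k(Q)^\top\preceq\gamma I_D . \tag{2}$$
Both of our designs satisfy (2).

### C. PC Error Metric

We use the subspace distance of [1], with the truncation customary in local asymptotic minimax theory.

**Definition 2 (Asymptotic MSSD and noise amplification).** The asymptotic MSSD of a scheme is
$$\mathcal R=\lim_{c\to\infty}\liminf_{K\to\infty}\ \sup_{\mu\ \rm admissible}\mathsf E\min\{c,\;K\|\hat P-P\|_F^2\}.$$
Its *noise amplification* $\Theta$ is defined by
$$\mathcal R=\frac1{\lambda^2}\Big[d(v_1-v_0)+\Theta\Big(Sv_0+\frac d{N\gamma}\Big)\Big]. \tag{3}$$
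Let $\Theta^\star$ be the infimum of $\Theta$ over schemes satisfying (1).

Only $\Theta$ in (3) depends on the scheme, and our bounds on it involve only $M$, $N$ and $D$. A lower bound on $\mathcal R$ also applies to the untruncated error.

For comparison, suppose that the devices did share a basis and superposed the matrices $U+Z_k$, with $D=MN$. The first-order analysis of [1] then gives $K\cdot\mathrm{MSSD}\to2d/(N\gamma)$ as $\sigma_{\rm d}\to0$. In that limit $\lambda\to1$ and $v_0,v_1\to0$. The common-basis benchmark is therefore $\Theta=2$.

## III. Error Lower Bound for Arbitrary Encoders

### A. Reduction to Linear Encoders

Let $\mathcal B:\mathbb S\to\mathbb R^D$ be linear. Call a linear map $C:\mathbb R^D\to T_P$ a *zero-forcing receiver at $P$* if $C\mathcal B$ is the identity on $T_P$ and zero on $F_P$. Define
$$\Lambda(\mathcal B)=\mathsf E_{P\sim\mu_{\rm u}}\min\{\|C\|_F^2:\ C\text{ is zero-forcing at }P\},$$
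where the minimum of the empty set is $\infty$.

**Lemma 1.** *Every scheme satisfying (1) has*
$$\Theta\ge\frac1S\inf\{\Lambda(\mathcal B):\|\mathcal B\|_F^2\le D\}.$$
*Under (2), the infimum may be restricted to maps with operator norm $\|\mathcal B\|_2\le1$.*

*Proof:* See Appendix A.

The proof perturbs the data law in two ways. The first perturbation is hard to detect even from the raw local PCs. The second shifts the received signal only through the linear part of the encoders, which is the same map for every ground truth.

### B. Noise Amplification Analysis

A sketch designed for a known $P$ can be perfectly conditioned on $T_P$. The next lemma shows that a sketch with little redundancy is poorly conditioned on average over $P$.

**Lemma 2.** *(a) If $\|\mathcal B\|_F^2\le D$, then for every integer $n$ with $M\le n<N$,*
$$\frac{\Lambda(\mathcal B)}S\ge\Theta_n:=\frac{n-M+1}{n}\cdot\frac{M(N-n)}{D-(M-2)(N-n)} .$$
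*This remains true if the receivers are not required to annihilate $\mathcal BF_P$.*

*(b) If $\|\mathcal B\|_2\le1$, then $\Lambda(\mathcal B)\ge d\,(S-r_{M-1})/(D-r_{M-1})$.*

*Proof:* See Appendix B.

Combining the two lemmas gives the main result.

**Theorem 1 (Lower bound).** *In the model of Section II, every scheme satisfying (1) has*
$$\Theta\ge\max_{M\le n<N}\Theta_n . \tag{4}$$
*Every scheme satisfying (2) also has*
$$\Theta\ge\frac d{D-r_{M-1}}\cdot\frac{S-r_{M-1}}S . \tag{5}$$

**Remark 1 (Linear modulation).** For encoders that are affine in $Q$, the channel-noise part of the bound needs no perturbation of the model. Under (1), the inequality $\mathcal R\ge\lambda^{-2}\Theta_n\,d/(N\gamma)$ holds with the supremum taken over nominal laws only. This is proved at the end of Appendix A.

## IV. PC Estimation by Random Projection

### A. Design of the Encoder and Estimator

Let the seed select a map $\mathcal B:\mathbb S\to\mathbb R^D$ with orthonormal rows. We require its law to be invariant under rotations of $\mathbb R^N$. Each device sends
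$$f_k(Q)=\sqrt{\gamma/(Kv_{\rm u})}\;\mathcal BQ^\circ ,$$
which meets (2) with equality. The server forms $\bar y=\sqrt{v_{\rm u}/(K\gamma)}\,y$ and computes
$$\hat L\in\arg\min_{L\in\mathcal L}\|\bar y-\mathcal BL^\circ\|,\qquad\mathcal L=\{L:0\preceq L\preceq2I,\ \operatorname{rank}L\le M\}.$$
It outputs the projector onto the leading $M$-dimensional eigenspace of $\hat L$.

Let $L\in\mathcal L$ have rank $M$ and range projector $P$. Say that $\mathcal B$ *identifies* $L$ if $\mathcal B$ is injective on $T_P\oplus F_P$ and no other $L'\in\mathcal L$ has $\mathcal BL'^\circ=\mathcal BL^\circ$.

**Lemma 3.** *Suppose that $\mathcal B$ almost surely identifies $\lambda P_0$ for a fixed $P_0\in\mathcal G$. Then the scheme has $\Theta=\mathsf E\Lambda(\mathcal B)/S$, and the lower limit in Definition 2 is a limit.*

*Proof:* See Appendix C.

### B. Error Performance Analysis

**Theorem 2 (Error of random projection).** *In the model of Section II, let $\mathcal B$ be uniform among maps with orthonormal rows. Then*
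$$\Theta=\frac d{D-r_M-1}\cdot\frac{S-r_M-1}S . \tag{6}$$

*Proof:* Fix $L\in\mathcal L$ of rank $M$. The multiples of $(L'-L)^\circ$, for $L'\in\mathcal L$, form a semialgebraic cone of dimension at most $r_M+1$. The kernel of $\mathcal B$ is a uniform subspace of codimension $D>r_M$. Almost surely, it meets this cone and the space $T_P\oplus F_P$ only at zero. Moreover, $(L'-L)^\circ=0$ forces $L'=L$, because $\operatorname{rank}(L'-L)<N$. Hence $\mathcal B$ identifies $L$.

Let $J$ be the restriction of $\mathcal B$ to $T_P\oplus F_P$. The matrix $J^\top J$ is distributed as $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$. Here $W_1,W_2$ are independent $r_M\times r_M$ Wishart matrices with $D$ and $S-D$ degrees of freedom. Orthogonal invariance and $\mathsf EW_1^{-1}=I/(D-r_M-1)$ give
$$\mathsf E(J^\top J)^{-1}=\frac{S-r_M-1}{D-r_M-1}\,I . \tag{7}$$
The smallest zero-forcing receiver is the $T_P$ component of the pseudoinverse $J^+$. Taking the trace of (7) over $T_P$ and applying Lemma 3 proves (6). ∎

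Expressions (5) and (6) differ only in that $r_{M-1}$ is replaced by $r_M+1$.

**Remark 2 (Oversampling).** Let $D=(M+p)N$, with $M$ and $p>0$ fixed and $N\to\infty$. Then (4), (5) and (6) tend to $M/(p+2)$, $M/(p+1)$ and $M/p$, respectively. Thus the $M/p$ dependence familiar from Gaussian sketches [6], [7] is necessary for every encoder in the present problem.

## V. Extension to a Single Matrix Symbol

At $D=MN$, the amplification (6) is of order $N/M$, which is far above the lower bound when $M\ll\sqrt N$. A structured sketch closes this gap.

Let $M\ge3$. Choose $a\in\{4M,\dots,4M+3\}$ so that $4$ divides $N-a$. The devices apply a shared uniform rotation to $Q$ and split the coordinates into the first $a$ and the last $N-a$. The map $\mathcal B$ has two parts.

1. *Anchor part.* Apply an independent uniform map with $Ma$ orthonormal rows to the traceless part of the $a\times a$ block $Q_{11}$.
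2. *Quaternion part.* Read the first $4M$ entries of each column of $Q_{12}$ as a vector in $\mathbb H^M$. For each group of four columns $c_0,\dots,c_3$, output $(c_0+c_1\mathbf i+c_2\mathbf j+c_3\mathbf k)/\sqrt2$.

This map has exactly $Ma+M(N-a)=MN$ real rows, and they are orthonormal.

**Theorem 3 (Error of the quaternion design).** *In the model of Section II with $M\ge3$ and $D=MN$, the estimator of Section IV with this map has $\Theta\lesssim M$.*

*Proof:* See Appendix D.

The receiver in effect inverts a square Gaussian matrix. Over $\mathbb R$, $\mathbb C$ and $\mathbb H$, the resulting noise gain involves the inverse of a chi-square variable with $1$, $2$ and $4$ degrees of freedom, respectively. Only the last has a finite mean.

**Corollary 1 (Bandwidth–error tradeoff).** *In the model of Section II, the following hold.*

*(a) If $(M^2+N)/(D-d)\to0$, then $\Theta^\star=(1+o(1))\,\dfrac d{D-d}$.*

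*(b) If $M\ge3$ and $D\ge MN$, then $\Theta^\star\asymp\dfrac d{D-d+N}$. In particular, $\Theta^\star\asymp\min\{M,N/M\}$ at $D=MN$.*

*Proof:* (a) The upper bound follows from (6) and $r_M=d+M(M+1)/2$. For the lower bound, let $\eta=\max\{M^2/(D-d),\,M/N\}$, which tends to zero because $D\le N^2$. Take $n=\lceil M/\sqrt\eta\rceil$. Then $M/n$, $n/N$ and $Mn/(D-d)$ all tend to zero, so $\Theta_n=(1-o(1))\,d/(D-d)$.

(b) Here $D-d\ge M^2$ and $d\ge3M^2$. Taking $n=2M$ gives
$$\Theta^\star\ge\frac12\cdot\frac{d-M^2}{D-d+M^2+2N}\ge\frac d{6(D-d+N)} .$$
If $D-d\ge N$, then $D-r_M-1\ge\frac29(D-d)\ge\frac19(D-d+N)$, and (6) gives the upper bound. Otherwise $d/(D-d+N)\ge3M/8$, and we apply Theorem 3 on $MN$ of the $D$ dimensions. ∎

**Remark 3 (With and without a common basis).** By Corollary 1(b), the one-symbol loss against the benchmark $\Theta=2$ peaks at $M\asymp\sqrt N$, where it is of order $\sqrt N$. For the dimensions $M=8$, $N=200$ used in [1], every one-symbol scheme satisfying (2) has $\Theta>6.4$. Doubling the number of real dimensions removes the loss, since (6) gives $\Theta\le1$ at $D=2MN$. The real symbols of [1] leave the quadrature component free for this purpose.

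## VI. Concluding Remarks

We have characterized the asymptotic cost of aggregating subspaces over the air in one round, at fixed total energy and under vanishing model perturbations. With transmit CSI and $M\ge3$, the $1/K$ error law of [1] survives at a latency of one symbol. Its constant, however, is multiplied by a factor of order $\min\{M,N/M\}$ at small data noise, whatever the encoder.

Three limitations remain. The converse does not cover nonlinear encoders that need only work for an exactly known data law, or total energy that grows with $K$. The upper bounds concern the truncated metric and make no claim of computational efficiency. Finally, under (1) the exact constant is open when $D-d=O(M^2+N)$.

## Appendix

### A. Proof of Lemma 1

*1) A family of admissible laws.* Fix $P_0$, and write $\mu_0=\mu_{P_0}$, $T=T_{P_0}$ and $F=F_{P_0}$. Fix $c$, and let $g\in\mathbb S$ and $h\in T\oplus F$ have norm at most $c$. Let $h_T$ be the $T$ component of $h$. All error terms below are uniform in $P_0$, $g$, $h$, the scheme and the seed.

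A smooth chart of the rank-$M$ matrices near $\lambda P_0$ gives $L_h\succeq0$ of rank $M$, with range projector $P_h$, such that
$$h_K:=\sqrt K(L_h-\lambda P_0)^\circ=h+o(1),\qquad\lambda\sqrt K(P_h-P_0)=h_T+o(1). \tag{8}$$
Define
$$\begin{aligned}\mu_g(dQ)&=\big(1+K^{-1/2}\langle\Sigma^{-1}g,\;Q-\mathsf E_{\mu_0}Q\rangle\big)\,\mu_0(dQ),\\ \mu_{g,h}(dQ)&=\mu_g(dQ)+K^{-1/2}v_{\rm u}^{-1}\langle h_K-g,\;Q\rangle\,\mu_{\rm u}(dQ).\end{aligned}$$
Both measures have mass one. Since $\mu_0\ge c_0\mu_{\rm u}$, both have density $1+O(K^{-1/2})$ with respect to $\mu_0$.

The two perturbations move the mean by $K^{-1/2}g$ and $K^{-1/2}(h_K-g)$. Hence the mean of $\mu_{g,h}$ is $L_h$ plus a multiple of $I$. For large $K$ this law is admissible, with ground truth $P_h$.

*2) The second perturbation only shifts the signal.* Fix the seed and define
$$\mathcal A\Delta=K^{-1/2}v_{\rm u}^{-1}\sum_k\mathsf E_{\mu_{\rm u}}\big[f_k(Q)\langle\Delta,Q\rangle\big],\qquad\Delta\in\mathbb S .$$
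This map does not depend on $P_0$. As $\Delta$ runs over an orthonormal basis of $\mathbb S$, the functions $v_{\rm u}^{-1/2}\langle\Delta,Q\rangle$ are orthonormal in $L^2(\mu_{\rm u})$. The Bessel and Cauchy–Schwarz inequalities therefore give
$$\|\mathcal A\|_F^2\le D\gamma/v_{\rm u}\ \text{ under (1)},\qquad\|\mathcal A\|_2^2\le\gamma/v_{\rm u}\ \text{ under (2)}. \tag{9}$$

Couple $Q_k\sim\mu_{g,h}$ and $Q'_k\sim\mu_g$ maximally, independently over $k$. Restricted to $\{Q_k\ne Q'_k\}$, their laws are the positive and negative parts of $\mu_{g,h}-\mu_g$. Each part is at most $O(K^{-1/2})\mu_{\rm u}$. So $\sum_k(f_k(Q_k)-f_k(Q'_k))$ has mean $\mathcal A(h_K-g)$ and total variance $O(D\gamma K^{-1/2})$.

Two Gaussians with identity covariance and means $x,x'$ are within $\|x-x'\|$ in total variation. It follows that the law of $y$ is within $o(1)$ of the law of
$$\sum_kf_k(Q'_k)+\big[\mathcal A(h-g)+w\big]. \tag{10}$$

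*3) A Gaussian experiment.* We use the following form of local asymptotic normality [16]. Suppose that a finite-dimensional family $\{\nu_\theta\}$ is differentiable in quadratic mean at $0$, with nonsingular Fisher information $\Sigma^{-1}$. Then there are Markov kernels that map $\mathcal N(g,\Sigma)$ to within $o(1)$ of $\nu_{g/\sqrt K}^{\otimes K}$ in total variation, uniformly for bounded $g$.

This applies to the laws $\mu_g$, uniformly in $P_0$ by equivariance. By (10), an observer who knows $P_0$ can simulate $y$, up to $o(1)$ in total variation, from the independent observations
$$z_1\sim\mathcal N(g,\Sigma),\qquad z_2\sim\mathcal N(\mathcal A(h-g),I_D). \tag{11}$$

*4) Passing to a flat prior.* Let $P_0$ be uniform and let $(g,h)\sim\mathcal N(0,tI)$. Define
$$\rho_{t,c}(\mathcal A)=\inf_{\hat h}\mathsf E\big[\mathbf 1\{\|g\|,\|h\|\le c\}\min\{c,\|\hat h-h_T\|^2\}\big],$$
where $\hat h$ is a function of $(P_0,z_1,z_2)$. The loss is bounded, so (8) and Step 3 give $\lambda^2\mathcal R\ge\min_{\mathcal A}\rho_{t,c}(\mathcal A)$. The minimum is over the compact set in (9).

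The function $\rho_{t,c}$ is continuous in $\mathcal A$. As $c\to\infty$, it increases to the mean posterior variance $\rho_t(\mathcal A)$ of $h_T$, which is also continuous. As $t\to\infty$, the latter increases to the $P_0$-average of the least total variance of a linear unbiased estimator of $h_T$ in (11). That variance is infinite if no such estimator exists.

For increasing continuous functions on a compact set, the limit commutes with the minimum. It therefore suffices to bound linear unbiased estimators.

*5) Whitening.* Unbiasedness for every $g$ forces the form $C(\mathcal Az_1+z_2)$. Unbiasedness for every $h$ forces $C\mathcal A$ to be the identity on $T$ and zero on $F$. The operator $\Sigma-v_0I$ is supported on $T\oplus F$ and equals $v_1-v_0$ on $T$. So the variance is
$$d(v_1-v_0)+\mathsf{Tr}\big[C(I+v_0\mathcal A\mathcal A^\top)C^\top\big].$$

Put $\sigma^2=v_0+v_{\rm u}/\gamma$ and $\mathcal B=\sigma(I+v_0\mathcal A\mathcal A^\top)^{-1/2}\mathcal A$. The trace equals $\sigma^2\|C'\|_F^2$, where $C'=\sigma^{-1}C(I+v_0\mathcal A\mathcal A^\top)^{1/2}$ is zero-forcing for $\mathcal B$. Its average over $P_0$ is thus at least $\sigma^2\Lambda(\mathcal B)$.

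The function $x\mapsto\sigma^2x/(1+v_0x)$ is increasing and concave, and equals $1$ at $x=\gamma/v_{\rm u}$. Hence (9) gives $\|\mathcal B\|_F^2\le D$ under (1), and $\|\mathcal B\|_2\le1$ under (2). Since $S\sigma^2=Sv_0+d/(N\gamma)$, comparison with (3) proves the lemma. ∎

*Proof of Remark 1.* Take $h\in T$. Couple $\mu_{P_h}$ to $\mu_{P_0}$ by a rotation within $O(K^{-1/2})$ of the identity. For affine encoders, the difference of the transmitted sums has mean $\mathcal Ah+o(1)$ and variance $O(1/K)$. So $y$ can be simulated from $\mathcal N(\mathcal Ah,I_D)$ alone. Step 4 and Lemma 2(a), applied to $\sqrt{v_{\rm u}/\gamma}\,\mathcal A$, give the claim. ∎

### B. Proof of Lemma 2

We may assume that the required receiver exists for almost every $P$. Write $u\odot\xi=(u\xi^\top+\xi u^\top)/\sqrt2$. Since $\mathbb S$ is irreducible under rotations, the projector onto a uniformly rotated $j$-dimensional subspace of $\mathbb S$ has mean $(j/S)I$.

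**Part (a).** Let $\mathcal H\subset\mathbb R^N$ be a uniform $n$-dimensional subspace, and let $u_1,\dots,u_M$ be a uniform orthonormal frame in $\mathcal H$. The projector $P$ onto their span is uniform. Put $\ell=N-n$ and $m=M\ell$.

For $u\in\mathcal H$, define $B(u):\mathcal H^\perp\to\mathbb R^D$ by $B(u)\xi=\mathcal B(u\odot\xi)$. Write $B_i=B(u_i)$. Then $J=[B_1,\dots,B_M]$ is the restriction of $\mathcal B$ to an $m$-dimensional subspace of $T_P$. Any receiver yields a left inverse of $J$, so $J$ is injective and the receiver has Frobenius norm at least $\|J^+\|_F$.

For an orthonormal basis $e_1,\dots,e_n$ of $\mathcal H$, let $\Gamma=\sum_jB(e_j)B(e_j)^\top$. This does not depend on the basis, and
$$\mathsf E\,\mathsf{Tr}\,\Gamma=n\ell\,\|\mathcal B\|_F^2/S\le n\ell D/S. \tag{12}$$

Until the last step, all expectations are conditional on $\mathcal H$. Let $C_i$ be the $i$-th row block of $J^+$, and let $\Pi=I-JJ^+$. Let $\Pi_i$ project onto the orthogonal complement of the ranges of the $B_j$ with $j\ne i$. It has rank $q=D-m+\ell$. Since $C_iB_j=0$ for $j\ne i$, we have $C_i=C_i\Pi_i$.

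Put $G=\mathsf E\Pi$ and $G_1=\mathsf E\Pi_i$, which does not depend on $i$. Then
$$0\preceq G\preceq G_1\preceq I,\qquad\mathsf{Tr}\,G_1=q,\qquad\mathsf{Tr}(G_1-G)=\ell .$$
For $\varepsilon>0$, introduce the weight $W=(G_1+\varepsilon I)^{-1/2}$. Since $I-\Pi=\sum_iB_iC_i$,
$$\mathsf{Tr}[W(I-G)]=\sum_i\mathsf E\,\mathsf{Tr}(C_i\Pi_iWB_i)\le\big(\mathsf E\|J^+\|_F^2\big)^{1/2}\Big(\sum_i\mathsf E\|\Pi_iWB_i\|_F^2\Big)^{1/2}. \tag{13}$$

Given the other frame vectors, $\Pi_i$ is fixed and $u_i$ is a uniform unit vector in a subspace of $\mathcal H$ of dimension $n-M+1$. The conditional mean of $B_iB_i^\top$ is therefore at most $\Gamma/(n-M+1)$. Since $WG_1W\preceq I$,
$$\mathsf E\|\Pi_iWB_i\|_F^2\le\frac{\mathsf{Tr}(WG_1W\,\Gamma)}{n-M+1}\le\frac{\mathsf{Tr}\,\Gamma}{n-M+1}. \tag{14}$$
The weight has thus removed all dependence on how the power is allocated.

To bound the left side of (13), write $I-G=(I-G_1)+(G_1-G)$. The function $(1-x)/\sqrt{x+\varepsilon}$ is convex, and $W\succeq(1+\varepsilon)^{-1/2}I$. Jensen's inequality over the eigenvalues of $G_1$ gives
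$$\liminf_{\varepsilon\to0}\mathsf{Tr}[W(I-G)]\ge\frac{m-\ell}s+\ell=\frac ms\Big(1-\frac{1-s}M\Big),\qquad s=\sqrt{q/D}. \tag{15}$$

We claim that $(1-(1-s)/M)^2\ge q/(q+\ell)$. If $M=1$, then $s=1$ and this is clear. If $M\ge2$, then $q/\ell=(M-1)s^2/(1-s^2)$, so
$$2(1-s)\Big(\frac q\ell+1\Big)=\frac{2(M-1)s^2}{1+s}+2(1-s)\le(M-1)s+2(1-s)\le M .$$
Thus $2(1-s)/M\le\ell/(q+\ell)$, which implies the claim.

Combining the claim with (13)–(15) gives
$$\mathsf E\big[\|J^+\|_F^2\,\big|\,\mathcal H\big]\ge\frac{n-M+1}{M\,\mathsf{Tr}\,\Gamma}\cdot\frac{m^2D}{D-m+2\ell}.$$
Averaging over $\mathcal H$, with Jensen's inequality and (12), yields $\Lambda(\mathcal B)\ge S\Theta_n$.

**Part (b).** We first show that $\mathcal B$ is injective on $T_P\oplus F_P$ for almost every $P$. The existence of a zero-forcing receiver places the kernel of this restriction inside $F_P$.

By analyticity, the rank of $\mathcal B$ on $F_P$ is constant on an open set of full measure. If it were deficient there, we could locally choose a smooth nonzero symmetric $Y(P)=PY(P)P$ with $\mathcal BY(P)^\circ=0$. Take a unit vector $v$ in the range of $P$ with $Yv\ne0$, and rotate it towards a unit vector $\xi$ with $P\xi=0$. Differentiating $Y=PY$ gives $(I-P)\dot Y=\xi v^\top Y\ne0$. So $\dot Y^\circ$ is a kernel element of $T_P\oplus F_P$ outside $F_P$. This would hold on an open set of $P$, a contradiction.

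Now let $u_1,\dots,u_M$ be a uniform orthonormal frame in $\mathbb R^N$, with span projector $P$. Let $B_i$ be the restriction of $\mathcal B$ to $\{u_i\odot\xi:P\xi=0\}$. Let $C_i$ be the corresponding block of the smallest zero-forcing receiver.

Put $V=\operatorname{span}\{u_j:j\ne i\}$. The matrices $(v\odot x)^\circ$, with $v\in V$ and $x\in\mathbb R^N$, span an $r_{M-1}$-dimensional subspace of $T_P\oplus F_P$ on which $C_i\mathcal B$ vanishes. Let $\Pi_V$ project onto the orthogonal complement of its image under $\mathcal B$. Then $C_i=C_i\Pi_V$, and $\Pi_V$ has rank $D-r_{M-1}$ by injectivity.

Given $V$, the domain of $B_i$ is a uniformly rotated $(N-M)$-dimensional subspace of the traceless symmetric matrices on $V^\perp$. The latter space has dimension $S-r_{M-1}$. Since $\|\mathcal B\|_2\le1$,
$$\mathsf E[B_iB_i^\top\mid V]\preceq\frac{N-M}{S-r_{M-1}}\,I .$$
Therefore
$$(N-M)^2=\big(\mathsf E\,\mathsf{Tr}(C_i\Pi_VB_i)\big)^2\le\mathsf E\|C_i\|_F^2\cdot\frac{(N-M)(D-r_{M-1})}{S-r_{M-1}} .$$
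Summing the resulting bounds on $\mathsf E\|C_i\|_F^2$ over $i$ proves (b). ∎

### C. Proof of Lemma 3

By rotation invariance, it suffices to consider an arbitrary sequence of admissible laws around one fixed $P_0$. Let $L_K$ be their rank-$M$ parts and $P_K$ their ground truths. Since $\kappa_K\to0$, we have $L_K\to\lambda P_0$, and the covariances tend to $\Sigma$.

Fix a map $\mathcal B$ that identifies $\lambda P_0$, and let $J$ be its restriction to $T_{P_0}\oplus F_{P_0}$. By identification and the compactness of $\mathcal L$, the set $\{\mathcal BL^\circ:L\in\mathcal L\}$ is an embedded manifold near $\mathcal B(\lambda P_0)^\circ$. Near that point $\hat L^\circ$ is a smooth function of $\bar y$, and its derivative at the point is $J^+$.

The central limit theorem for bounded triangular arrays gives
$$\sqrt K(\bar y-\mathcal BL_K^\circ)\Rightarrow\zeta\sim\mathcal N\big(0,\ \mathcal B\Sigma\mathcal B^\top+(v_{\rm u}/\gamma)I\big).$$
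By the delta method, $\lambda\sqrt K(\hat P-P_K)\Rightarrow C\zeta$. Here $C$ is the $T_{P_0}$ component of $J^+$, which is the smallest zero-forcing receiver. Writing $\Sigma=v_0I+(\Sigma-v_0I)$ and using $\mathcal B\mathcal B^\top=I$, we get
$$\mathsf E\|C\zeta\|^2=d(v_1-v_0)+(v_0+v_{\rm u}/\gamma)\|C\|_F^2 .$$
Average the truncated loss over the seed by bounded convergence, and then let $c\to\infty$ by monotone convergence. Rotation invariance gives $\mathsf E\|C\|_F^2=\mathsf E\Lambda(\mathcal B)$, and the lemma follows from (3). ∎

### D. Proof of Theorem 3

Because of the shared rotation, we may take $P$ uniform and independent of the anchor map. Let $X$ be an $N\times M$ standard Gaussian matrix, and put $V=X(X^\top X)^{-1/2}$ and $P=VV^\top$. Subscripts $1$ and $2$ denote the first $a$ rows and the remaining rows. Let $A$ and $A_X$ be the first $4M$ rows of $V$ and $X$, read as $M\times M$ quaternion matrices. Both are almost surely invertible. Their Frobenius norms are taken as real linear maps.

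*1) Identification.* The anchor map has $M(M-1)/2\ge3$ more rows than the dimension of the rank-$M$ symmetric $a\times a$ matrices. By the proof of Theorem 2, it almost surely identifies the block $L_{11}$ of $L=\lambda P$, which has rank $M$.

If $L'\in\mathcal L$ has this same block, then the columns of $L'_{12}$ have the form $V_1z_j$. The quaternion output of a group is $A(z_0+z_1\mathbf i+z_2\mathbf j+z_3\mathbf k)/\sqrt2$, so it determines the $z_j$. The rank constraint then gives $L'_{22}=L'_{21}L_{11}^+L'_{12}$. Hence no other member of $\mathcal L$ has the same image as $L$.

*2) A zero-forcing receiver.* Every element of $T_P\oplus F_P$ equals $\Delta^\circ$ for some $\Delta=VZ^\top+ZV^\top$. We construct a linear unbiased estimator of $\Delta$ from $\mathcal B\Delta^\circ+w$. Its existence proves injectivity on $T_P\oplus F_P$, which completes the identification. Its mean square error bounds $\mathsf E\Lambda(\mathcal B)$. Expectations in this step are over $w$ and the anchor map, given $X$.

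Estimate the traceless part of $\Delta_{11}$ by least squares. By (7) in dimension $a$, the error covariance is at most an absolute constant times $I$. Matrices of the form $Y=V_1Z_1^\top+Z_1V_1^\top$ satisfy $(\mathsf{Tr}\,Y)^2\le M\|Y\|_F^2$. Removing the trace therefore keeps at least $3/4$ of their squared norm. We obtain an unbiased estimate $\hat\Delta_{11}$ with
$$\mathsf E\langle\hat\Delta_{11}-\Delta_{11},Y'\rangle^2\lesssim\|Y'\|_F^2\quad\text{for every matrix }Y'. \tag{16}$$

Let $P_1=V_1V_1^+$. The matrix
$$Z_1=(I-\tfrac12P_1)\,\Delta_{11}\,(V_1^+)^\top \tag{17}$$
solves $V_1Z_1^\top+Z_1V_1^\top=\Delta_{11}$. Any two solutions differ by $V_1\Omega$ with $\Omega$ antisymmetric. Adding $V\Omega$ to $Z$ does not change $\Delta$, so we may assume that (17) is the top block of $Z$.

Define $\hat Z_1$ by substituting $\hat\Delta_{11}$ in (17). By (16), for all vectors $x$ and $u$,
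$$\mathsf E\big(x^\top(\hat Z_1-Z_1)u\big)^2\lesssim\|x\|^2\,\|(V_1^+)^\top u\|^2 . \tag{18}$$

The $j$-th column of $\Delta_{12}$ is $V_1z_j+Z_1u_j$, where $z_j^\top$ and $u_j^\top$ are the rows of $Z_2$ and $V_2$. For each group, subtract the contribution of the vectors $\hat Z_1u_j$ from the output and apply $\sqrt2A^{-1}$. This estimates the four vectors $z_j$ without bias. By (18), the error before inversion has covariance at most a constant times
$$\Big(1+\sum_{j\text{ in the group}}\|(V_1^+)^\top u_j\|^2\Big)I .$$
Set $\hat\Delta=V\hat Z^\top+\hat ZV^\top$. Summing over the groups and using $\|V_2\|_2\le1$, we find
$$\mathsf E\|\hat\Delta-\Delta\|_F^2\le4\,\mathsf E\|\hat Z-Z\|_F^2\lesssim a\|V_1^+\|_F^2+\|A^{-1}\|_F^2\big(N+\|V_1^+\|_F^2\big). \tag{19}$$

*3) Averaging over $X$.* We have $\|A^{-1}\|_F\le\|X\|_2\|A_X^{-1}\|_F$ and $\|V_1^+\|_F\le\|X\|_2\|X_1^+\|_F$.

The norm of each row of a pseudoinverse is the reciprocal of the distance from the corresponding column to the span of the other columns [12]. Hence $\|A_X^{-1}\|_F^2/4$ is a sum of $M$ inverse chi-square variables with $4$ degrees of freedom. Likewise, $\|X_1^+\|_F^2$ is a sum of $M$ such variables with $a-M+1\ge3M+1\ge10$ degrees of freedom. Minkowski's inequality and the standard moment bound for Gaussian operator norms give
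$$\big\|\,\|A_X^{-1}\|_F^2\big\|_{L^{3/2}}\lesssim M,\qquad\big\|\,\|X_1^+\|_F^2\big\|_{L^4}\lesssim1,\qquad\big\|\,\|X\|_2^4\big\|_{L^{12}}\lesssim N^2 .$$
Since $\frac23+\frac14+\frac1{12}=1$, Hölder's inequality bounds the mean of (19) by a constant times $MN^2$. Thus $\mathsf E\Lambda(\mathcal B)\lesssim MS$, and Lemma 3 gives $\Theta\lesssim M$. ∎

## References

[1] X. Chen, E. G. Larsson, and K. Huang, "Analog MIMO communication for one-shot distributed principal component analysis," *IEEE Trans. Signal Process.*, 2022. arXiv:2111.02709.

[2] J. Fan, D. Wang, K. Wang, and Z. Zhu, "Distributed estimation of principal eigenspaces," *Ann. Statist.*, 2019.

[3] D. Garber, O. Shamir, and N. Srebro, "Communication-efficient algorithms for distributed stochastic principal component analysis," *Proc. ICML*, 2017.

[4] V. Charisopoulos, A. R. Benson, and A. Damle, "Communication-efficient distributed eigenspace estimation," arXiv:2009.02436.

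[5] Z. Zhang, G. Zhu, R. Wang, V. K. N. Lau, and K. Huang, "Turning channel noise into an accelerator for over-the-air principal component analysis," arXiv:2104.10095.

[6] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, 2011.

[7] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, "Fixed-rank approximation of a positive-semidefinite matrix from streaming data," *Proc. NeurIPS*, 2017.

[8] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," *Proc. STOC*, 2009.

[9] C. Boutsidis, D. P. Woodruff, and P. Zhong, "Optimal principal component analysis in distributed and streaming models," *Proc. STOC*, 2016.

[10] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014.

[11] G. Tang and A. Nehorai, "Lower bounds on the mean-squared error of low-rank matrix reconstruction," *IEEE Trans. Signal Process.*, 2011.

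[12] T. Tao and V. Vu, "Random matrices: Universality of ESDs and the circular law," *Ann. Probab.*, 2010.

[13] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, 2022.

[14] M. Haikin, M. Gavish, D. G. Mixon, and R. Zamir, "Asymptotic frame theory for analog coding," *Found. Trends Commun. Inf. Theory*, 2021.

[15] Y. Li, H. L. Nguyen, and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," *Proc. STOC*, 2014.

[16] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, 2000.

[17] V. Tarokh, H. Jafarkhani, and A. R. Calderbank, "Space-time block codes from orthogonal designs," *IEEE Trans. Inf. Theory*, 1999.
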